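\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Sw}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Ind}[1]{\mathbf 1\{#1\}}
\newcommand{\Unif}{\mathrm{Unif}}

\title{The Minimax Regret of Lazy OCO up to Constant Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $T$ rounds of online convex optimization in $d$ dimensions against an oblivious adversary, with a budget of $S$ decision switches. We show that the minimax regret is $\Theta(\sqrt T+\sqrt{\min\{d,S\}}\,T/S)$ for Lipschitz convex losses and $\Theta(\log T+\min\{d,S\}\,T/S^2)$ for Lipschitz strongly convex losses. No logarithmic factors are hidden, and no smoothness is assumed. The first rate is tight on the unit ball of every $2$-uniformly convex norm, including $\ell_p$ and Schatten-$p$ for $1<p\le2$. Both rates are attainable when the budget must be met on every execution, and they then hold with probability $1-\delta$ once $d$ is replaced by $d+\log(1/\delta)$. Our main algorithm samples from a Gibbs distribution with a separate temperature at each spatial scale, and is not known to run in polynomial time. For smooth losses we obtain regret $O(\sqrt T+\sqrt d\,T/S)$ with an efficient algorithm.
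\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a player repeatedly picks a point $w_t$ from a convex set $W\subset\R^d$ and is then shown a convex loss $f_t$. After $T$ rounds she is judged by her regret,
\[
\sum_{t=1}^T f_t(w_t)-\min_{w\in W}\sum_{t=1}^T f_t(w).
\]
Standard algorithms move in every round. This is undesirable when each change carries a fixed overhead, as in rerouting traffic or redeploying a model. In \emph{lazy OCO} \citep{SK}, the player may change her decision only $S$ times in expectation.

Holding the decision fixed on $S$ blocks of rounds gives regret $O(T/\sqrt S)$, which is optimal against an adaptive adversary \citep{CYLK}. Randomization helps against an oblivious one. Improving on \citet{AHM}, \citet{SK} and \citet{AKST23} proved regret $O(\sqrt T+dT/S)$ for smooth convex losses and $O(d^2T/S^2)$ for smooth strongly convex losses, up to logarithms. The best general bound we know of is $O(\sqrt T+\sqrt d\,(T/S)\log T)$, due to \citet{AKST24}, which needs no smoothness. The lower bound of \citet{SK} is $\Omega(\sqrt T+T/S)$, and \citet{AKLT} record the optimal rate as open.

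Three questions remain. What is the optimal joint dependence on $d$, $S$ and $T$, for convex and for strongly convex losses? Does it rely on Euclidean geometry? Does it survive when the budget is a hard limit and regret must be small with high probability? We address all three.

\subsection{Our contributions}

\begin{itemize}
\item \emph{Regret upper bounds.} For $G$-Lipschitz convex losses on a set of Euclidean diameter $D$, we achieve regret $4GD\sqrt T+8GD\sqrt d\,T/S$ (Theorem~\ref{thm:convex}). This improves the second term of \citet[Theorem 1]{SK} by $\sqrt d$ and that of \citet{AKST24} by $\log T$. For strongly convex losses we achieve $O(\log T+\min\{d,S\}T/S^2)$ (Theorem~\ref{thm:sc}). Both results extend to every $2$-uniformly convex norm. For smooth losses, an efficient algorithm has regret $O(\sqrt T+\sqrt d\,T/S)$ (Theorem~\ref{thm:smooth}).

\item \emph{Hard budgets and high probability.} The rates of Theorems~\ref{thm:convex} and~\ref{thm:sc} are achieved by players that never exceed $S$ switches, both in expectation and with probability $1-e^{-d}$. Confidence $1-\delta$ costs an additive $\log(1/\delta)$ in the dimension (Theorem~\ref{thm:hard}).

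\item \emph{Regret lower bounds.} We prove matching lower bounds for all $d$ and all $S\le T$, with no restriction on the player. The convex bound holds in every normed space (Theorem~\ref{thm:lb}), and the strongly convex bound in Euclidean space (Theorem~\ref{thm:lbsc}).
\end{itemize}

Table~\ref{tab} summarizes the comparison. The results have three limitations. Our algorithm for non-smooth losses is defined by nested integrals, and we make no claim about its running time. We do not claim that the dependence on $\delta$ is optimal. Finally, the strongly convex lower bound uses non-smooth losses, so it does not settle the smooth strongly convex problem.

\begin{table}[t]
\centering\small
\caption{Euclidean bounds for $d\le S\le T$, showing only the dependence on $d,S,T$. The last column is matched by our lower bounds.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l}
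\textsc{Setting}&\textsc{Earlier upper bound}&\textsc{This work}\\\hline\hline
Convex, smooth&$\sqrt T+dT/S$ \citep{SK}&$\sqrt T+\sqrt d\,T/S$\\
Convex&$\sqrt T+\sqrt d\,(T/S)\log T$ \citep{AKST24}&$\sqrt T+\sqrt d\,T/S$\\
Convex, hard budget&$T/\sqrt S$ \citep{CYLK}&$\sqrt T+\sqrt d\,T/S$\\\hline
Strongly convex&$(1+d^2T/S^2)\log T$, if smooth \citep{SK}&$\log T+dT/S^2$
\end{tabular}
\end{table}

\subsection{Key ideas and techniques}

We begin from the algorithm of \citet{AKST24}, which lazily samples a regularized Gibbs distribution. At inverse temperature $\gamma$, this distribution pays regret of order $d/\gamma$ each time it must halve its radius around the comparator. Raising $\gamma$ to offset the logarithmically many halvings makes it switch more often.

We give each scale its own temperature. The decision is the endpoint of a Markov chain whose $k$th step has inverse temperature $\gamma_k\propto2^k$ and step size $\eta_k\propto8^{-k}$. Step $k$ contributes about $d/\gamma_k$ to the regret and $G\sqrt{\gamma_k\eta_k}$ to the switching probability, and both series converge. The difficulty is that the steps interact, since each one anticipates all finer ones. We control this interaction by an induction over scales using the Pr\'ekopa--Leindler inequality, which needs no inner product.

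For hard budgets, a bound on expected regret is not enough. Regret can be negative, and stopping a lazy sampler biases it. We therefore keep the uniform variables of the maximal coupling from round to round, one per scale. Their logarithms form a potential that absorbs the fluctuations of the realized loss, apart from small errors at the switches.

\subsection{Additional related work}

\paragraph{Experts.} Coupling consecutive decisions goes back to \citet{KV} and \citet{GVW}. \citet{AT} obtain hard budgets and high-probability bounds for experts by restarting an algorithm that has switched too often. Section~\ref{sec:hard} borrows this idea. There we redraw only the randomness and keep the accumulated losses, which is why $\log(1/\delta)$ enters additively.

\paragraph{Regularized Gibbs distributions.} Their stability under Lipschitz perturbations was established by \citet{GLL}, and in general norms by \citet{GLLST}. These works cover the single-scale case of Lemma~\ref{lem:stable}. Deriving such estimates from the Pr\'ekopa--Leindler inequality is a method of \citet{Maurey} and \citet{BL}.

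\paragraph{Multiscale distributions.} Nested Gibbs averages at several temperatures are classical in spin glass theory, and \citet{AA} use them for generalization bounds. Related constructions appear in chained exponential weights \citep{GG} and in metrical task systems \citep{CL}. Our contribution is their stability analysis for convex losses and their use for limiting switches.

\section{Preliminaries}

\subsection{Problem setup}

Fix a norm $\norm\cdot$ on $\R^d$ and a compact convex set $W$ of diameter $D>0$. Before play begins, the adversary fixes convex $G$-Lipschitz losses $f_1,\dots,f_T\colon W\to\R$. The player sees the whole function $f_t$ after choosing $w_t$. We write
\[
\Reg_T(u)=\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big),\qquad
\Reg_T=\max_{u\in W}\Reg_T(u),\qquad
\Sw_T=\sum_{t<T}\Ind{w_{t+1}\ne w_t}.
\]
A player is \emph{$S$-lazy} if $\E\Sw_T\le S$ on every loss sequence. The letters $c,C$ denote positive universal constants, and logarithms are natural unless a base is shown.

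A function $h$ is $\mu$-strongly convex if, for all $x,y$ and $\theta\in[0,1]$,
\[
h((1-\theta)x+\theta y)\le(1-\theta)h(x)+\theta h(y)-\tfrac\mu2\theta(1-\theta)\norm{x-y}^2 .
\]
All our upper bounds assume that $\frac12\norm\cdot^2$ is $\alpha$-strongly convex for some $\alpha\in(0,1]$. The Euclidean norm has $\alpha=1$. The $\ell_p$ and Schatten-$p$ norms with $1<p\le2$ have $\alpha=p-1$ \citep{BCL}.

\subsection{Basic definitions and tools}

\paragraph{Extending the losses.} Let $\Pi(y)$ be the point of $W$ nearest to $y$, which is unique since $\alpha>0$. We use the standard extension
\[
\hat f_t(y)=\min_{w\in W}\{f_t(w)+G\norm{y-w}\}+G\norm{y-\Pi(y)}.
\]
Each summand is convex and $G$-Lipschitz on $\R^d$, and the first agrees with $f_t$ on $W$. Hence $\hat f_t$ is convex and $2G$-Lipschitz, equals $f_t$ on $W$, and satisfies $f_t(\Pi(y))\le\hat f_t(y)$.

\paragraph{Two inequalities.} Pinsker's inequality states that $\norm{q-q'}_{TV}^2\le\frac12D_{KL}(q\|q')$. The Pr\'ekopa--Leindler inequality states that if $\theta\in(0,1)$ and nonnegative measurable functions on $\R^d$ satisfy $h((1-\theta)x_0+\theta x_1)\ge h_0(x_0)^{1-\theta}h_1(x_1)^\theta$ for all $x_0,x_1$, then $\int h\ge(\int h_0)^{1-\theta}(\int h_1)^\theta$.

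\paragraph{Regularized leaders and blocking.} Let $R$ be $\mu$-strongly convex, let $h_j$ be convex and $G_j$-Lipschitz, and let $x_j$ minimize $R+\sum_{i<j}h_i$ over $W$. Then \citep[Theorem 2.11]{SS}
\begin{equation}\label{eq:ftrl}
\sum_j\big(h_j(x_j)-h_j(u)\big)\le R(u)-\min_WR+\frac1\mu\sum_jG_j^2\qquad(u\in W).
\end{equation}
For real $S\ge1$, $\eta>0$ and $w_0\in W$, split the game into at most $\lfloor S\rfloor$ blocks of length at most $1+2T/S$. Apply \eqref{eq:ftrl} to the block losses with $R(w)=\norm{w-w_0}^2/\eta$. This deterministic \emph{blocking player} satisfies
\begin{equation}\label{eq:block}
\Sw_T+1\le S,\qquad \Reg_T(u)\le\frac{\norm{u-w_0}^2}\eta+\frac{\eta G^2}\alpha\Big(T+\frac{T^2}S\Big).
\end{equation}

\subsection{Coupling two Markov chains}

Let $q=(q_k(\cdot\mid\cdot))_{k=1}^m$ be positive transition densities on $\R^d$, and fix $y_0=w_0$. A \emph{state} is a list $(y_k,v_k)_{k=1}^m$. It has law $P_q$ if $y_1,\dots,y_m$ is the Markov chain with transitions $q$, and the $v_k$ are i.i.d.\ uniform on $(0,1)$ and independent of the chain. Algorithm~\ref{alg:couple} converts $P_q$ into $P_{q'}$. For $m=1$ it is the usual rejection sampler for a maximal coupling, called LazySample by \citet{SK}, except that the uniform variable is carried forward.

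\begin{algorithm}[ht]
\caption{LazyChain}\label{alg:couple}
\begin{algorithmic}[1]
\STATE \textbf{input:} a state $(y_k,v_k)_{k=1}^m$, transitions $q,q'$; put $y_0'=y_0$
\STATE Let $r_k=q_k(y_k\mid y_{k-1})/q_k'(y_k\mid y_{k-1})$ for every $k$
\STATE Let $K$ be the least $k$ with $v_kr_k>1$, or $K=\infty$ if there is none
\STATE For $k<K$: set $(y_k',v_k')=(y_k,v_kr_k)$
\STATE For $k=K$: draw $(y_k',v_k')\sim q_k'(\cdot\mid y_{k-1})\otimes\Unif(0,1)$ until $v_k'\,q_k'(y_k'\mid y_{k-1})>q_k(y_k'\mid y_{k-1})$
\STATE For $k>K$, in order: draw $y_k'\sim q_k'(\cdot\mid y_{k-1}')$ and set $v_k'=v_k$
\STATE \textbf{return} $(y_k',v_k')_{k=1}^m$
\end{algorithmic}
\end{algorithm}

Let $\mathcal G_k$ be the $\sigma$-field generated by the input and output pairs at levels $1,\dots,k$. The next lemma is proved in Appendix~\ref{app:couple}.

\begin{lemma}\label{lem:couple}
Suppose the input has law $P_q$. Given $\mathcal G_{k-1}$, the pair $(y_k,v_k)$ has law $q_k(\cdot\mid y_{k-1})\otimes\Unif$, the pair $(y_k',v_k')$ has law $q_k'(\cdot\mid y'_{k-1})\otimes\Unif$, and
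\[
\Pr(K=k\mid\mathcal G_{k-1})=\Ind{K\ge k}\,\norm{q_k(\cdot\mid y_{k-1})-q_k'(\cdot\mid y_{k-1})}_{TV}.
\]
In particular, the output has law $P_{q'}$.
\end{lemma}

\section{Lazy OCO}\label{sec:ub}

We now describe the main algorithm. Its parameters are a center $w_0\in W$, a step size $\eta>0$ and a switching rate $\eps>0$.

\paragraph{Notation.} Fix an integer $m\ge1$ with $8^m\ge T$, and put
\[
\gamma=\frac{\alpha\eps^2}{40\eta G^2},\qquad\gamma_k=2^k\gamma,\qquad\eta_k=8^{1-k}\eta,\qquad
\pi_k(x)=\frac1{N_k}\exp\Big(-\frac{\gamma_k\norm x^2}{2\eta_k}\Big),
\]
where $N_k$ makes $\pi_k$ a probability density on $\R^d$. For a Lipschitz function $F\colon\R^d\to\R$, define $V_m^F=F$ and, for $k=m,\dots,1$,
\begin{align*}
V_{k-1}^F(y)&=-\frac1{\gamma_k}\log\int e^{-\gamma_kV_k^F(y+x)}\pi_k(x)\,dx,\\
q_k^F(z\mid y)&=\pi_k(z-y)\exp\big(-\gamma_k(V_k^F(z)-V_{k-1}^F(y))\big).
\end{align*}
Each step preserves a Lipschitz bound, so all the integrals are finite and $q_k^F(\cdot\mid y)$ is a positive probability density. Finally, let $F_t=\sum_{s<t}\hat f_s$, $q^t=q^{F_t}$ and $\Psi_t=V_0^{F_t}(w_0)$. Note that $\Psi_1=0$.

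\begin{algorithm}[ht]
\caption{Lazy Multiscale Gibbs}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input:} $w_0,\eta,\eps$
\STATE Draw a state $(y_k,v_k)_{k=1}^m$ from $P_{q^1}$
\FOR{$t=1$ to $T$}
\STATE Play $w_t=\Pi(y_m)$ and observe $f_t$
\STATE Replace the state by LazyChain(state, $q^t$, $q^{t+1}$)
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis rests on the following lemma, which says that the effect of one loss decays geometrically along the chain. Its proof is in Appendix~\ref{app:stable}.

\begin{lemma}\label{lem:stable}
Let $\eps_k=2^{-k}\eps$. Fix $t,k,y$, and write $q=q_k^t(\cdot\mid y)$ and $q'=q_k^{t+1}(\cdot\mid y)$. Then
\[
\int q\,(q/q')^p\le\exp\big(p(p+1)\eps_k^2/2\big)\qquad\text{for all }p>0.
\]
Consequently $D_{KL}(q\|q')\le\eps_k^2/2$ and $\norm{q-q'}_{TV}\le\eps_k/2$.
\end{lemma}

By Lemmas~\ref{lem:couple} and~\ref{lem:stable}, the state in round $t$ has law $P_{q^t}$, and
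\begin{equation}\label{eq:switch}
\Pr(w_{t+1}\ne w_t)\le\Pr(K<\infty)\le\sum_k\eps_k/2\le\eps/2.
\end{equation}

\subsection{The general convex case}

\begin{theorem}\label{thm:convex}
Let the losses be convex and $G$-Lipschitz, and let $S>0$. Algorithm~\ref{alg:main} with $\eps=2S/T$ satisfies $\E\Sw_T\le S$ and, for every $u\in W$,
\[
\E\Reg_T(u)\le\frac{\norm{u-w_0}^2}\eta+\frac{4\eta G^2}\alpha\Big(T+\frac{4dT^2}{S^2}\Big).
\]
In particular, the choice $\eta=\frac{D\sqrt\alpha}{2G}(T+4dT^2/S^2)^{-1/2}$ gives
\[
\E\Reg_T\le\frac{GD}{\sqrt\alpha}\Big(4\sqrt T+\frac{8\sqrt d\,T}S\Big).
\]
\end{theorem}

\begin{proof}
The switching bound follows from \eqref{eq:switch}. For the regret, consider the state in round $t$ and the ratios $r_k$ computed in its update. By the definition of the transitions,
\[
\frac{\log r_k}{\gamma_k}=\big(V_k^{F_{t+1}}-V_k^{F_t}\big)(y_k)-\big(V_{k-1}^{F_{t+1}}-V_{k-1}^{F_t}\big)(y_{k-1}).
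\]
Summing over $k$ gives
\begin{equation}\label{eq:delta}
\Delta_t:=\hat f_t(y_m)-(\Psi_{t+1}-\Psi_t)=\sum_{k=1}^m\frac{\log r_k}{\gamma_k}.
\end{equation}
Thus the cumulative loss follows $\Psi$ up to the terms $\Delta_t$. The next lemma compares $\Psi$ with the loss of a fixed point.

\begin{lemma}\label{lem:potential}
For all $\tau\le T$ and $u\in W$,
\[
\Psi_{\tau+1}\le F_{\tau+1}(u)+\frac{\norm{u-w_0}^2}\eta+\frac{3d}{2\gamma}+\eta G^2T.
\]
\end{lemma}

Since $f_t(w_t)\le\hat f_t(y_m)$ and $\hat f_t(u)=f_t(u)$, every sequence of states satisfies
\begin{equation}\label{eq:path}
\Reg_\tau(u)\le\frac{\norm{u-w_0}^2}\eta+\frac{3d}{2\gamma}+\eta G^2T+\sum_{t\le\tau}\Delta_t\qquad(\tau\le T,\ u\in W).
\end{equation}
By \eqref{eq:delta} and Lemma~\ref{lem:stable},
\[
\E\Delta_t\le\sum_k\frac{\eps_k^2}{2\gamma_k}\le\frac{\eps^2}{14\gamma}=\frac{20\eta G^2}{7\alpha}.
\]
Also $3d/(2\gamma)=15\eta G^2dT^2/(\alpha S^2)$. Substituting in \eqref{eq:path} and using $\alpha\le1$ proves the first bound. The best point in hindsight is deterministic, so the second bound follows.
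\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Write $F=F_{\tau+1}$. We prove by downward induction on $k$ that, for all $y$,
\[
V_k^F(y)\le b_k+\frac{\norm{y-u}^2}{\eta_{k+1}},\qquad
b_k:=F(u)+\eta G^2T+\frac{d\log18}2\sum_{j=k+1}^m\frac1{\gamma_j}.
\]
For $k=m$, we have $F(y)-F(u)\le2GT\norm{y-u}\le G^2T^2\eta_{m+1}+\norm{y-u}^2/\eta_{m+1}$, and $\eta_{m+1}\le\eta/T$.

Assume the claim for $k$. Using $\frac12\norm{z-y}^2\le\norm{z-u}^2+\norm{y-u}^2$ and $\eta_{k+1}=\eta_k/8$,
\[
\int e^{-\gamma_kV_k^F(z)}\pi_k(z-y)\,dz\ge e^{-\gamma_k(b_k+\norm{y-u}^2/\eta_k)}\cdot\frac1{N_k}\int e^{-9\gamma_k\norm{z-u}^2/\eta_k}\,dz .
\]
By scaling, the last integral equals $18^{-d/2}N_k$. This proves the claim for $k-1$. To finish, take $k=0$ and $y=w_0$, and use $\log18<3$ and $\sum_j1/\gamma_j\le1/\gamma$.
\end{proof}

For later use, define
\[
\Lambda_n(T,S)=T+\min\{n,S\}\,T^2/S^2.
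\]
Use Algorithm~\ref{alg:main} when $S\ge d$ and the blocking player otherwise. For every real $S\ge1$, this gives an $S$-lazy player with
\begin{equation}\label{eq:combined}
\E\Reg_T(u)\le\frac{\norm{u-w_0}^2}\eta+\frac{16\eta G^2}\alpha\Lambda_d(T,S).
\end{equation}
With $\eta$ tuned, its expected regret is at most $8GD\alpha^{-1/2}\big(\sqrt T+\sqrt{\min\{d,S\}}\,T/S\big)$.

\subsection{The strongly convex case}

With strongly convex losses, the curvature accumulated in earlier rounds cancels the first term of \eqref{eq:combined}. We use epochs of doubling length and give later epochs a larger share of the budget.

\begin{theorem}\label{thm:sc}
Let the losses be $\lambda$-strongly convex and $G$-Lipschitz. For every $S\ge1$ there is an $S$-lazy player with
\[
\E\Reg_T\le\frac{CG^2}{\alpha\lambda}\Big(1+\log T+\frac{\min\{d,S\}\,T}{S^2}\Big).
\]
\end{theorem}

\begin{proof}
Let $H_t=\sum_{s\le t}f_s$, and let $x_t$ minimize $H_t$ over $W$. Put $t_i=\lceil2^{-i}T\rceil$ and $S_i=2^{-i/3}S/10$. Let $I$ be the least $i\ge0$ with $t_i=1$ or $S_i<1$. Then $I\le\lceil\log_2T\rceil$ and $t_I\le1+1000T/S^3$.

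Play an arbitrary fixed point in the first $t_I$ rounds. For $i=I-1,\dots,0$, epoch $i$ consists of rounds $t_{i+1}+1,\dots,t_i$. Its length $T_i=\lfloor t_i/2\rfloor$ is at most $\min\{t_{i+1},2^{-i}T\}$. In this epoch run a new copy of the player in \eqref{eq:combined}, with budget $S_i$, center $x_{t_{i+1}}$ and step size $\eta^{(i)}=2/(\lambda t_{i+1})$. Counting one switch at the start of each epoch, $\E\Sw_T\le\sum_{i<I}2S_i\le S$.

Strong convexity at the midpoint of a diameter gives $\lambda D^2/8\le GD/2$. So the regret in the first $t_I$ rounds is at most $GDt_I\le4G^2t_I/\lambda$. Since $H_{t_{i+1}}$ is $\lambda t_{i+1}$-strongly convex,
\[
H_{t_i}(x_{t_i})-H_{t_{i+1}}(x_{t_{i+1}})\ge\sum_{t=t_{i+1}+1}^{t_i}f_t(x_{t_i})+\frac{\norm{x_{t_i}-x_{t_{i+1}}}^2}{\eta^{(i)}}.
\]
Let $\Reg^{(i)}(u)$ be the regret against $u$ within epoch $i$. Telescoping gives, on every execution,
\begin{equation}\label{eq:epochs}
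\Reg_T\le\frac{4G^2t_I}\lambda+\sum_{i<I}\Big(\Reg^{(i)}(x_{t_i})-\frac{\norm{x_{t_i}-x_{t_{i+1}}}^2}{\eta^{(i)}}\Big).
\end{equation}
By \eqref{eq:combined}, the $i$th summand has expectation at most $16G^2\eta^{(i)}\Lambda_d(T_i,S_i)/\alpha$. For every $n$, the two bounds on $T_i$ imply
\begin{equation}\label{eq:epochcost}
\eta^{(i)}\Lambda_n(T_i,S_i)\le\frac2\lambda\Big(1+100\cdot2^{-i/3}\,\frac{\min\{n,S\}\,T}{S^2}\Big).
\end{equation}
Taking $n=d$ and summing over $i<I$ completes the proof.
\end{proof}

\subsection{An efficient algorithm for smooth losses}

In this subsection the norm is Euclidean, $w_0$ is an interior point of $W$, and the losses are $C^2$ with $0\preceq\nabla^2f_t\preceq\beta I$. We use the perturbed leader of \citet{AKST23} and \citet{SK} with Gaussian noise. The algorithm and its density formula are theirs. The improvement comes from a cancellation in the divergence between consecutive decisions.

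Let $B\ge0$ be a convex $C^2$ barrier on $\operatorname{int}W$, tending to infinity at the boundary. Scale it so that $B\le GD$ on $W'=w_0+(1-1/T)(W-w_0)$. Put
\[
\phi_t(w)=\sum_{s<t}f_s(w)+\frac{\norm{w-w_0}^2}{2\eta}+B(w),\qquad
w_t(z)=\arg\min_w\{\phi_t(w)-\sigma z^\top w\}.
\]
The map $\nabla\phi_t$ is a $C^1$ diffeomorphism from $\operatorname{int}W$ onto $\R^d$. Hence, if $z$ has the standard Gaussian density $\nu$, then $w_t(z)$ has density
\[
Q_t(w)=\sigma^{-d}\,\nu\big(\nabla\phi_t(w)/\sigma\big)\det\nabla^2\phi_t(w).
\]
The player couples $Q_1,Q_2,\dots$ by Algorithm~\ref{alg:couple} with $m=1$, on the space $\operatorname{int}W$. The probability of entering its loop equals the probability of leaving it in any one iteration. So each round uses, in expectation, $O(1)$ convex minimizations and evaluations of the densities, as in \citet{SK}.

\begin{theorem}\label{thm:smooth}
With $\sigma=GT/S$ and $1/\eta=G\sqrt T/D+\beta\sqrt d\,T/S$, this player is $S$-lazy and
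\[
\E\Reg_T\le4GD\sqrt T+\big(GD+\tfrac12\beta D^2\big)\frac{\sqrt d\,T}S.
\]
\end{theorem}

\begin{proof}
Let $g(z)=\nabla f_t(w_t(z))$, and let $A(z)$ be $\nabla^2f_t\,(\nabla^2\phi_t)^{-1}$ evaluated at $w_t(z)$. The eigenvalues of $A$ lie in $[0,\eta\beta]$. The Jacobian of $g$ is the bounded matrix $\sigma A$, so Gaussian integration by parts gives $\E[z^\top g]=\sigma\,\E\operatorname{tr}A$. Using $a-\log(1+a)\le a^2/2$ for $a\ge0$,
\[
D_{KL}(Q_t\|Q_{t+1})=\E\Big[\frac{\norm g^2}{2\sigma^2}+\frac{z^\top g}\sigma-\log\det(I+A)\Big]\le\frac{G^2}{2\sigma^2}+\frac{d\eta^2\beta^2}2\le\frac{S^2}{T^2}.
\]
Pinsker's inequality and Lemma~\ref{lem:couple} give $\E\Sw_T\le S$.

The expected regret depends only on the marginals $Q_t$, so we may use one $z$ in all rounds. Moving the comparator into $W'$ costs at most $GD$. Then \eqref{eq:ftrl} gives $\E\Reg_T\le D^2/(2\eta)+\sigma\sqrt d\,D+\eta G^2T+2GD$. Substituting the parameters proves the claim.
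\end{proof}

\section{Hard Budgets and High Probability}\label{sec:hard}

We return to non-smooth losses and general norms, and now enforce the budget on every execution.

\begin{theorem}\label{thm:hard}
Let $S\ge1$, $\delta\in(0,1)$ and $n=d+\lceil\log(1/\delta)\rceil$. For convex $G$-Lipschitz losses there is a player that always has $\Sw_T\le S$ and whose regret is at most
\[
\frac{CGD}{\sqrt\alpha}\Big(\sqrt T+\frac{\sqrt{\min\{n,S\}}\,T}S\Big),
\]
both in expectation and with probability at least $1-\delta$. For $\lambda$-strongly convex $G$-Lipschitz losses, the same holds with the bound
\[
\frac{CG^2}{\alpha\lambda}\Big(1+\log T+\frac{\min\{n,S\}\,T}{S^2}\Big).
\]
\end{theorem}

\begin{proof}
We use the following counterpart of \eqref{eq:combined}.

\begin{lemma}\label{lem:hard}
For every integer $n\ge d$, real $S\ge1$, $\eta>0$ and $w_0\in W$, there is a player with the following properties. It always has $\Sw_T\le S$. On each loss sequence there is a random variable $Z\ge0$ with $\E Z\le C$ and $\Pr(Z>C)\le e^{-n}$, such that
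\[
\Reg_T(u)\le\frac{\norm{u-w_0}^2}\eta+Z\,\frac{\eta G^2}\alpha\Lambda_n(T,S)\qquad\text{for all }u\in W.
\]
\end{lemma}

The convex case follows by taking $\eta=D\sqrt\alpha/(G\sqrt{\Lambda_n(T,S)})$. In the strongly convex case, use the epochs of Theorem~\ref{thm:sc}, and in epoch $i$ apply Lemma~\ref{lem:hard} with $n_i=n+i+1$. The failure probabilities sum to at most $e^{-n}\le\delta$. We have $\min\{n_i,S\}\le(i+2)\min\{n,S\}$ and $\sum_i(i+2)2^{-i/3}<\infty$. So \eqref{eq:epochs} and \eqref{eq:epochcost} give both claims.
\end{proof}

To prove Lemma~\ref{lem:hard}, we must control the partial sums of $\Delta_t$ in \eqref{eq:path}. This is where the variables $v_k$ are used.

\begin{lemma}\label{lem:credit}
Let $\eps\le1$. Run Algorithm~\ref{alg:main} on a window $J$ of at most $\ell$ consecutive rounds that begins in round $\tau$, starting from a state with law $P_{q^\tau}$. If $\ell\eps^2\le2$, then
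\[
\Pr\Big(\max_{t\in J}\sum_{s=\tau}^t\Delta_s>\frac6\gamma\Big)\le\frac14,\qquad
\E\exp\Big(\gamma\max_{t\in J}\Delta_t\Big)\le e^2.
\]
\end{lemma}

\begin{proof}
Let $E_t=\sum_k\gamma_k^{-1}\log(1/v_k)\ge0$, evaluated at the state in round $t$. Then $\E E_\tau\le1/\gamma$. By \eqref{eq:delta},
\[
\Delta_t=E_t-E_{t+1}+X_t,\qquad X_t:=\sum_k\frac1{\gamma_k}\log\frac{v_kr_k}{v_k'}.
\]
The $k$th logarithm in $X_t$ is zero for $k<K$, positive for $k=K$, and equal to $\log r_k$ for $k>K$. Therefore
\[
(X_t)_+\le\sum_k\frac1{\gamma_k}\Big(\Ind{K\ge k}\log\frac{v_kr_k}{v_k'}+\Ind{K<k}(\log r_k)_+\Big).
\]
Both indicators are $\mathcal G_{k-1}$-measurable. Given $\mathcal G_{k-1}$, both $v_k$ and $v_k'$ are uniform by Lemma~\ref{lem:couple}. So the first logarithm has conditional mean $\E[\log r_k\mid\mathcal G_{k-1}]\le\eps_k^2/2$. For the second, use $(\log r)_+\le r^p/(ep)$ and Lemma~\ref{lem:stable} with $p=1/\eps_k\ge1$. This bounds its conditional mean by $\eps_k$. Together with \eqref{eq:switch},
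\[
\E(X_t)_+\le\sum_k\frac{\eps_k^2+\eps\,\eps_k}{2\gamma_k}\le\frac{\eps^2}\gamma\Big(\frac1{14}+\frac16\Big)\le\frac{\eps^2}{4\gamma}.
\]
Every partial sum of the $\Delta_s$ is at most $E_\tau+\sum_{s\in J}(X_s)_+$. This variable is nonnegative and has mean at most $3/(2\gamma)$. Markov's inequality gives the first claim.

For the second claim, let $p\ge1$. Apply Lemma~\ref{lem:stable} with exponent $2^{-k}p$ successively for $k=m,\dots,1$, to get
\[
\E e^{p\gamma\Delta_t}=\E\prod_kr_k^{2^{-k}p}\le\exp\Big(\frac{\eps^2}2\Big(\frac{p^2}{15}+\frac p7\Big)\Big)\le e^{p^2\eps^2/2}.
\]
Jensen's inequality with $p=\ell$ now gives
\[
\E e^{\gamma\max_t\Delta_t}\le\Big(\sum_{t\in J}\E e^{\ell\gamma\Delta_t}\Big)^{1/\ell}\le\ell^{1/\ell}e^{\ell\eps^2/2}\le e^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
If $S<48n$ or $S>T$, the blocking player \eqref{eq:block} suffices with $Z=48$. So assume $48n\le S\le T$. We first construct a procedure that respects its budget but may stop early.

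\emph{An attempt.} Given $S'\ge24n$ and $\eta'>0$, consider Algorithm~\ref{alg:main} with step size $\eta'$ and
\[
\eps=\min\big\{\sqrt{n/T},\ S'/(96T)\big\}.
\]
Let $\ell=\lceil T/n\rceil\le2T/n$, so that $\eps\le1$ and $\ell\eps^2\le2$. An \emph{attempt} consists of at most $12n$ consecutive \emph{runs}. A run that begins in round $\tau$ draws a fresh state from $P_{q^\tau}$, without resetting the cumulative loss $F_\tau$. Its window consists of the $\ell$ rounds starting at $\tau$, truncated at the end of the game. The run follows Algorithm~\ref{alg:main} and stops after the first round in which one of the following holds:
\begin{enumerate}
\item[(a)] the window is exhausted;
\item[(b)] the sum of $\Delta_t$ over the run exceeds $6/\gamma$;
\item[(c)] continuing would bring the number of switches within the run above $4\eps T/n$.
\end{enumerate}
Counting one switch at the start of each run, an attempt makes at most $12n+48\eps T\le S'$ switches.

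Condition on the history before a run. The losses are fixed in advance and the state is fresh. Hence \eqref{eq:switch} and Lemma~\ref{lem:credit} apply to the process continued through the whole window, ignoring (b) and (c). This process has at most $\ell\eps/2\le\eps T/n$ expected switches. Each of (b) and (c) thus occurs with probability at most $1/4$, and the run covers its window with conditional probability at least $1/2$. Any $n$ such runs finish the game. By stochastic domination and Hoeffding's inequality,
\begin{equation}\label{eq:fail}
\Pr(\text{the attempt does not finish the game})\le\Pr\big(\mathrm{Bin}(12n,\tfrac12)<n\big)\le e^{-4n}.
\end{equation}

Before its last round, the sum of $\Delta_t$ over a run is at most $6/\gamma$. Its final sum $\Sigma$ is therefore at most $6/\gamma+\max_{t\in J}\Delta_t$, with the maximum taken along the continued process. Lemma~\ref{lem:credit} gives $\E[e^{\gamma\Sigma_+}\mid\text{history}]\le1+e^8\le e^9$. Let $Y$ be the total of $\gamma\Sigma_+$ over the runs of the attempt. Then $\E e^Y\le e^{108n}$, so
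\begin{equation}\label{eq:Y}
\E Y\le108n,\qquad\Pr(Y>110n)\le e^{-2n}.
\end{equation}
We have $d\le n$ and $n/\gamma=(40\eta'G^2/\alpha)\max\{T,\,96^2nT^2/S'^2\}$. By \eqref{eq:path}, the regret against $u$ over the rounds of the attempt is at most
\begin{equation}\label{eq:attempt}
\frac{\norm{u-w_0}^2}{\eta'}+C_1\Big(1+\frac Yn\Big)\frac{\eta'G^2}\alpha\Big(T+\frac{nT^2}{S'^2}\Big),
\end{equation}
for a universal constant $C_1\ge24$. All these estimates remain valid if fewer than $T$ rounds are to be played.

\emph{The player.} For $j=1,2,\dots$, while rounds remain, treat them as a new game and make an attempt with $S'=2^{-j}S$ and $\eta'=2^j\eta$. At the first $j$ with $S'<24n$, use the blocking player with these parameters instead. It has $S'\ge12n\ge1$, finishes the game, and satisfies \eqref{eq:attempt} with $Y=0$. The total number of switches is at most $\sum_j2^{-j}S\le S$.

Summing \eqref{eq:attempt} gives the regret bound of the lemma with
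\[
Z=C_1\sum_j8^j\Big(1+\frac{Y_j}n\Big)\Ind{\text{attempt $j$ is made}}.
\]
By \eqref{eq:fail}, attempt $j$ is made with probability at most $e^{-4n(j-1)}$. The bounds \eqref{eq:Y} hold conditionally on the history before it. Since $8e^{-4}<1$, it follows that $\E Z\le C$. Finally, $Z\le888C_1$ if the first attempt finishes the game and has $Y_1\le110n$. This fails with probability at most $e^{-4n}+e^{-2n}\le e^{-n}$.
\end{proof}

\section{Lower Bounds}

In this section $S$ is an integer with $1\le S\le T$. The proofs are in Appendix~\ref{app:lb}. A player with a hard budget of $S$ switches is $S$-lazy, so both results apply to such players too.

\begin{theorem}\label{thm:lb}
Let $W$ be a ball of diameter $D$ in any $d$-dimensional normed space. For every $S$-lazy player there is a sequence of convex $G$-Lipschitz losses with
\[
\E\Reg_T\ge cGD\Big(\sqrt T+\frac{\sqrt{\min\{d,S\}}\,T}S\Big).
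\]
For $S\ge d$, the same bound holds with linear losses on a cube of diameter $D$ in Euclidean space.
\end{theorem}

This matches the tuned form of \eqref{eq:combined} within a factor $C/\sqrt\alpha$. The second statement shows that Theorem~\ref{thm:smooth} also has the optimal dependence on $d,S,T$ when $S\ge d$.

\begin{theorem}\label{thm:lbsc}
Let $W$ be the Euclidean ball of radius $G/(2\lambda)$ in $\R^d$. For every $S$-lazy player there is a sequence of $\lambda$-strongly convex $G$-Lipschitz losses with
\[
\E\Reg_T\ge\frac{cG^2}\lambda\Big(1+\log T+\frac{\min\{d,S\}\,T}{S^2}\Big).
\]
\end{theorem}

This matches Theorem~\ref{thm:sc} up to a universal constant.

\appendix

\section{Lower Bounds: Proofs}\label{app:lb}

Repeating a random loss over a block of rounds is the device used by \citet{GVW} and \citet{SK}. We apply it to $k$ coordinates in turn, with losses that limit what a single switch can gain.

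\begin{lemma}\label{lem:lb}
Let $1\le k\le S\le T$ and $r>0$, and let $g_1,\dots,g_k$ be linear functionals of dual norm at most $1$. Suppose that for each $\xi\in\{\pm1\}^k$ there is $u_\xi\in W$ with $g_i(u_\xi)=r\xi_i$ for all $i$. Then there are random convex $1$-Lipschitz losses $h_t$ and a random $\xi$ such that every player with $\E\Sw_T\le S$ has
\[
\E\sum_{t=1}^T\big(h_t(w_t)-h_t(u_\xi)\big)\ge\frac r{81}\max\Big\{\sqrt{kT},\frac{kT}S\Big\}.
\]
\end{lemma}

\begin{proof}
Take $kN$ blocks of $b$ rounds each, indexed by $(i,j)\in[k]\times[N]$, where $kNb\le T$. Draw independent uniform signs $\xi_{ij}$. Throughout block $(i,j)$ use the loss $|g_i(w)-r\xi_{ij}|$, and use the zero loss in any remaining rounds.

Let $w$ be the first decision in block $(i,j)$, and let $a$ be $g_i(w)$ clipped to $[-r,r]$. If there is no switch inside the block, the player loses at least $b(r-a\xi_{ij})$, a number in $[0,2rb]$. Otherwise she loses at least $0$. Since $a$ is independent of $\xi_{ij}$, her total expected loss is at least $kNbr-2rbS$.

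Let $\xi_i$ be the sign of $M_i=\sum_j\xi_{ij}$, with ties broken arbitrarily. The loss of $u_\xi$ is $kNbr-rb\sum_i|M_i|$. By H\"older's inequality, $\E|M_i|\ge(\E M_i^2)^{3/2}/(\E M_i^4)^{1/2}\ge\sqrt N/2$. So the expected difference is at least $rb(k\sqrt N/2-2S)$. When $b=1$ there are no switches inside blocks, and the term $2S$ can be dropped.

If $T\ge81S^2/k$, choose $\sqrt N=\lceil8S/k\rceil\le9S/k$ and $b=\lfloor T/(kN)\rfloor\ge kT/(162S^2)$. The difference is at least $2rbS\ge rkT/(81S)$, and in this case $kT/S\ge\sqrt{kT}$. Otherwise choose $b=1$ and $N=\lfloor T/k\rfloor\ge T/(2k)$. The difference is at least $r\sqrt{kT}/3$, and in this case $kT/S<9\sqrt{kT}$.
\end{proof}

In both proofs below, averaging over the random losses yields a fixed bad sequence.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By scaling, take $G=1$ and let $W$ be the unit ball. The proportional Dvoretzky--Rogers theorem \citep{BS} states that there is a universal $C_0$ such that every $d$-dimensional normed space contains $\lceil d/2\rceil$ vectors $e_i$ with
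\[
\max_i|a_i|\le\Big\|\sum_ia_ie_i\Big\|\le C_0\Big(\sum_ia_i^2\Big)^{1/2}\qquad\text{for all scalars }a_i.
\]
In Euclidean space, orthonormal vectors suffice. By the Hahn--Banach theorem, the coordinate functionals extend to functionals $g_i$ of dual norm at most $1$. Apply Lemma~\ref{lem:lb} with $k=\min\{\lceil d/2\rceil,S\}$, $r=1/(C_0\sqrt k)$ and $u_\xi=r\sum_{i\le k}\xi_ie_i$.

For the second statement take $k=d$, $r=D/(2\sqrt d)$, $W=[-r,r]^d$ and the standard coordinates. On this cube $|g_i(w)-r\xi_{ij}|=r-\xi_{ij}g_i(w)$, and the constant $r$ does not affect regret.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbsc}]
Apply Lemma~\ref{lem:lb} with the standard coordinates, $k=\min\{d,S\}$, $r=G/(162\lambda S)$ and $u_\xi=r\sum_{i\le k}\xi_ie_i\in W$. The losses $f_t(w)=\frac G2h_t(w)+\frac\lambda2\norm w^2$ are $\lambda$-strongly convex and $G$-Lipschitz on $W$. Observing $f_t$ is equivalent to observing $h_t$, so
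\[
\E\Reg_T\ge\frac{GrkT}{162S}-\frac\lambda2kr^2T=\frac{G^2kT}{2\cdot162^2\,\lambda S^2}.
\]

The logarithmic term is necessary even without a switching limit \citep{ABRT}; we recall a standard argument. Let $\rho=G/(2\lambda)$ and draw $\theta$ uniformly from $[-1,1]$. Given $\theta$, draw independent signs $\zeta_t$ of mean $\theta$. The losses $\frac\lambda2\norm{w-\rho\zeta_te_1}^2$ are $G$-Lipschitz on $W$. In round $t$, the expected excess loss over the point $\rho\theta e_1$ is
\[
\frac\lambda2\E\norm{w_t-\rho\theta e_1}^2\ge\frac{\lambda\rho^2}2\,\E\operatorname{Var}(\theta\mid\zeta_1,\dots,\zeta_{t-1})=\frac{\lambda\rho^2}{3(t+1)},
\]
by the variance formula for the Beta posterior. Sum over $t$ and take the larger of the two lower bounds.
\end{proof}

\section{Proof of Lemma~\ref{lem:couple}}\label{app:couple}

The output pairs at levels $1,\dots,k-1$ depend only on the input pairs at those levels and on independent randomness. So, given $\mathcal G_{k-1}$, the pair $(y_k,v_k)$ still has law $q_k(\cdot\mid y_{k-1})\otimes\Unif$. The event $\{K<k\}$ belongs to $\mathcal G_{k-1}$. On this event, line 6 gives $(y_k',v_k')$ the required law.

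On $\{K\ge k\}$ we have $y_{k-1}'=y_{k-1}$. Let $A,A'\subset\R^d\times(0,\infty)$ be the regions under the graphs of $q_k(\cdot\mid y_{k-1})$ and $q_k'(\cdot\mid y_{k-1})$. Each has volume $1$. The point $(y_k,\,v_kq_k(y_k\mid y_{k-1}))$ is uniform on $A$, and $K=k$ exactly when it lies outside $A'$. This has probability $\operatorname{vol}(A\setminus A')$, which is the total variation distance.

Now consider the new point $(y_k',\,v_k'q_k'(y_k'\mid y_{k-1}))$. If $K>k$, it equals the old point. If $K=k$, it is uniform on $A'\setminus A$. Since $\operatorname{vol}(A'\setminus A)=\operatorname{vol}(A\setminus A')$, the new point is uniform on $A'$. Equivalently, $(y_k',v_k')$ has law $q_k'(\cdot\mid y_{k-1}')\otimes\Unif$.\qed

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

We first show that $F\mapsto V_k^F(y)$ is concave, and bound its curvature at a convex $F$.

\begin{lemma}\label{lem:pl}
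Let $F$ be convex and Lipschitz, let $g$ be $L$-Lipschitz, and let $\theta\in(0,1)$. Put $A=F-\theta g$ and $B=F+(1-\theta)g$, which need not be convex. For all $0\le k\le m$ and $y\in\R^d$,
\[
0\le V_k^F(y)-(1-\theta)V_k^A(y)-\theta V_k^B(y)\le\theta(1-\theta)c_k,\qquad c_k:=\frac{L^2}{2\alpha}\sum_{j=k+1}^m\eta_j.
\]
\end{lemma}

\begin{proof}
The left inequality is an equality for $k=m$. If it holds for $k$, then H\"older's inequality gives
\[
\int e^{-\gamma_kV_k^F(y+x)}\pi_k(x)\,dx\le\Big(\int e^{-\gamma_kV_k^A(y+x)}\pi_k(x)\,dx\Big)^{1-\theta}\Big(\int e^{-\gamma_kV_k^B(y+x)}\pi_k(x)\,dx\Big)^\theta,
\]
which is the left inequality for $k-1$.

For the right inequality we prove a stronger statement by downward induction. For all $a,b\in\R^d$, with $y=(1-\theta)a+\theta b$,
\begin{equation}\label{eq:twopoint}
V_k^F(y)\le(1-\theta)V_k^A(a)+\theta V_k^B(b)+\theta(1-\theta)\big(L\norm{a-b}+c_k\big).
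\end{equation}
For $k=m$, this follows from the convexity of $F$, the Lipschitz bound on $g$, and the identity
\[
(1-\theta)A(a)+\theta B(b)=(1-\theta)F(a)+\theta F(b)+\theta(1-\theta)\big(g(b)-g(a)\big).
\]

Assume \eqref{eq:twopoint} for $k$, and fix $a,b$. Define
\[
U(x)=V_k^F(y+x)+\frac{\norm x^2}{2\eta_k},\quad
U_0(x)=V_k^A(a+x)+\frac{\norm x^2}{2\eta_k},\quad
U_1(x)=V_k^B(b+x)+\frac{\norm x^2}{2\eta_k}.
\]
Let $x=(1-\theta)x_0+\theta x_1$ and $s=\norm{x_0-x_1}$. Apply \eqref{eq:twopoint} at $a+x_0$ and $b+x_1$. By the triangle inequality and the strong convexity of $\frac12\norm\cdot^2$,
\begin{align*}
U(x)-(1-\theta)U_0(x_0)-\theta U_1(x_1)
&\le\theta(1-\theta)\Big(L\norm{a-b}+c_k+Ls-\frac{\alpha s^2}{2\eta_k}\Big)\\
&\le\theta(1-\theta)\big(L\norm{a-b}+c_{k-1}\big)=:\kappa.
\end{align*}
The Pr\'ekopa--Leindler inequality therefore applies to $h=e^{-\gamma_k(U-\kappa)}/N_k$, $h_0=e^{-\gamma_kU_0}/N_k$ and $h_1=e^{-\gamma_kU_1}/N_k$. Applying $-\gamma_k^{-1}\log$ to its conclusion gives \eqref{eq:twopoint} for $k-1$. Setting $a=b$ finishes the proof.
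\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Write $F=F_t$ and $f=\hat f_t$. Apply Lemma~\ref{lem:pl} with $\theta=1/(1+p)$ and $g=-(1+p)f$. Then $A=F+f$, $B=F-pf$, and we may take $L=2G(1+p)$. Multiplying by $1+p$, we obtain for every $j$, pointwise,
\begin{equation}\label{eq:three}
0\le(1+p)V_j^F-pV_j^{F+f}-V_j^{F-pf}\le\frac{2p(1+p)G^2}\alpha\sum_{i=j+1}^m\eta_i.
\end{equation}
Let $M_j=(1+p)V_j^F-pV_j^{F+f}$. The left inequality in \eqref{eq:three} with $j=k$ gives
\[
\int q\,(q/q')^p=e^{\gamma_kM_{k-1}(y)}\int e^{-\gamma_kM_k(z)}\pi_k(z-y)\,dz\le\exp\Big(\gamma_k\big(M_{k-1}(y)-V_{k-1}^{F-pf}(y)\big)\Big).
\]
Now use the right inequality with $j=k-1$, together with $\sum_{i\ge k}\eta_i\le\frac{64}78^{-k}\eta$. The exponent is at most
\[
\frac{p(1+p)}2\cdot\frac{256}7\cdot\frac{\gamma\eta G^2}\alpha\,4^{-k}\le\frac{p(1+p)}2\,\eps_k^2,
\]
because $256/7<40$. This proves the moment bound. By Jensen's inequality, $pD_{KL}(q\|q')\le p(1+p)\eps_k^2/2$. Dividing by $p$ and letting $p\to0$ gives the bound on the divergence, and Pinsker's inequality gives the bound on total variation.
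\end{proof}

\end{document}
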